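# WHICH ROOT-DENSITY PENALTIES GIVE A MAXIMUM PENALIZED LIKELIHOOD ESTIMATOR UNDER ARBITRARY RIGHT CENSORING?

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: Existence and uniqueness; Sobolev penalties; Good and Gaskins' second estimator; Escape of mass; Equal-weight quadrature; Survival estimation.*

## ABSTRACT

A density on $(0,\infty)$ is estimated from right-censored data by maximum penalized likelihood. The penalty is $\sum_{j=1}^s a_j\int (u^{(j)})^2$, where $u$ is the nonnegative square root of the density, $a_j\ge0$ and $a_s>0$. The estimator is shown to be unique whenever it exists. It exists for every sample containing a failure if and only if $\sum(-1)^ja_jr^{2j}<0$ for all $r>0$. For a penalty on a single derivative, this means that the order is odd. When the condition fails, counterexamples of every sufficiently large size are constructed. For the second penalty of Good and Gaskins, with independent exponential lifetimes and censoring times, the probability of nonexistence tends to the censoring probability $1-p$, provided that the penalty weight is at most $n^\kappa$ for some $\kappa<p$.

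## 1. INTRODUCTION

Good and Gaskins (1971) proposed two roughness penalties on the square root of a density. The first involves its slope, and the second adds its curvature. For complete samples, De Montricher, Tapia, and Thompson (1975) proved that both estimators exist and are unique. Klonias (1984) studied a much larger class of root-density penalties, and Eggermont and LaRiccia (1999) obtained optimal rates for the first estimator.

Lubecke and Padgett (1984) carried the existence and uniqueness theorem for the first maximum penalized likelihood estimator (MPLE) over to arbitrarily right-censored samples. They also allowed derivatives of any order, but only for penalties on the density itself over a finite interval. Gijbels and Klonias (1991) gave penalized likelihood estimators for the Koziol–Green model. For log-concave densities, Dümbgen, Rufibach, and Schuhmacher (2014) characterized the existence of the censored-data maximum likelihood estimator, with and without a mass at infinity. To our knowledge, existence under arbitrary right censoring on the half-line has not been decided for any root-density penalty of order greater than one.

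Here we determine exactly how far the theorem of Lubecke and Padgett extends among nonnegative combinations of squared $L^2$ norms of derivatives of the root density. The answer depends on the sign of one polynomial, and it is not monotone in the order. For samples containing a failure, the theorem holds for a penalty on the first, third or fifth derivative, and is false for the second, fourth or sixth. Section 3 proves the positive half and Section 4 constructs the counterexamples. Section 5 shows that, for a wide range of weights, the second Good–Gaskins estimator fails to exist with nonvanishing probability even for exponential data.

Parity effects and the role of real characteristic roots are familiar in oscillation theory (Kiguradze and Chanturia, 1993). So are compactly supported solutions of higher-order variational problems (Bidaut-Véron, 1982; Bernis, 1984). These ideas underlie the proofs, although no theorem from those works is used.

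## 2. NOTATION AND BASIC DEFINITIONS

A sample consists of pairs $(x_i,d_i)$, $i=1,\dots,n$, with $x_i>0$. Here $d_i=1$ marks a failure and $d_i=0$ a right-censored time. **Every sample is assumed to contain a failure.** Otherwise no MPLE exists for any penalty considered here, the first included: the log penalized likelihood is then negative, and it tends to zero as a density is dilated.

Fix $s\ge1$ and $a_1,\dots,a_s\ge0$ with $a_s>0$. Let $H$ be the Sobolev space $H^s(0,\infty)$, with no boundary conditions, and put
$$B(u,v)=\sum_{j=1}^s a_j\int_0^\infty u^{(j)}v^{(j)},\qquad \phi(u)=B(u,u).$$
Then $(\|u\|_2^2+\phi(u))^{1/2}$ is an equivalent norm on $H$. An MPLE is a density $u^2$, where $u$ solves the problem
$$\begin{aligned}&\text{maximize }\ \prod_{i=1}^n[u^2(x_i)]^{d_i}\Big[\int_{x_i}^\infty u^2\Big]^{1-d_i}e^{-\phi(u)}\\&\text{subject to }\ u\in H,\quad u\ge0,\quad \|u\|_2=1.\end{aligned}\tag{2.1}$$
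For $s=1$ this is equivalent to problem (4.3) of Lubecke and Padgett (1984).

With $D=d/dt$, define
$$\chi(r)=\sum_{j=1}^s(-1)^ja_jr^{2j},\qquad L=\chi(D).$$
The condition that decides existence is
$$\chi(r)<0\quad\text{for all }r>0.\tag{C}$$
The unit mass at $x$ is written $\delta_x$, and $C$ denotes a positive constant that may change from line to line.

## 3. EXISTENCE AND UNIQUENESS UNDER CONDITION (C)

Following Lubecke and Padgett, we enlarge the constraint set to $K=\{u\in H:u\ge0,\ \|u\|_2\le1\}$. Their survival term $\log\int_x^\infty u^2$ is not concave on $K$, so we extend it differently. Put $S_u(t)=1-\int_0^tu^2$ and
$$J(u)=2\sum_{d_i=1}\log u(x_i)+\sum_{d_i=0}\log S_u(x_i)-\phi(u),$$
where the logarithm of a nonpositive number is $-\infty$. This places the missing mass $1-\|u\|_2^2$ at infinity. When $\|u\|_2=1$, $J$ is the logarithm of the objective in (2.1).

**Theorem 3.1.** *The functional $J$ has a unique maximizer $u_*$ in $K$. An MPLE exists if and only if $\|u_*\|_2=1$, and then $u_*^2$ is the only one.*

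**Proof:** The value $J(e^{-t})$ is finite. By Sobolev's inequality, $J(u)\le n\log[C(1+\phi(u))]-\phi(u)$ on $K$. Hence a maximizing sequence is bounded in $H$, and a subsequence converges weakly and locally uniformly to an element of $K$. The data terms converge and $\phi$ is weakly lower semicontinuous, so the limit is a maximizer. The data terms are concave. Also $\phi$ is strictly convex, because $H$ contains no nonzero polynomial. Thus the maximizer is unique, and the case $\|u_*\|_2=1$ is settled.

Suppose that $\|u_*\|_2<1$. Take $v\ge0$ in $C_c^\infty(1,2)$ with $\|v\|_2=1$, and let $v_R(t)=R^{-1/2}v(t/R)$. Some $b_R\in(0,1]$ gives $\|u_*+b_Rv_R\|_2=1$. For $R>\max x_i$, the addition of $b_Rv_R$ leaves the data terms unchanged, and $\phi(v_R)\to0$ as $R\to\infty$. The supremum of $J$ under the constraints of (2.1) is therefore $J(u_*)$. By uniqueness, it is not attained. ///

**Lemma 3.2.** *Let $u=u_*$. There is a $\theta\ge0$, with $\theta=0$ if no MPLE exists, such that the nonincreasing function*
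$$q(t)=\theta+\sum_{d_i=0,\ x_i>t}\frac1{S_u(x_i)}\tag{3.1}$$
*satisfies*
$$\sum_{d_i=1}\frac{\eta(x_i)}{u(x_i)}\le B(u,\eta)+\int_0^\infty qu\eta\tag{3.2}$$
*whenever $\eta\in H$ and $u+\varepsilon\eta\ge0$ for some $\varepsilon>0$. Conversely, let $u\in K$ with $J(u)$ finite. If (3.2) holds with $\theta=0$ for all $\eta=v-u$, $v\in K$, then $u=u_*$.*

**Proof:** The function $e^{-t}$ satisfies the norm constraint strictly. By the Kuhn–Tucker theorem (Luenberger, 1969, §8.3), $u_*$ therefore maximizes $J(u)-\theta\|u\|_2^2$ over nonnegative $u\in H$, for some $\theta\ge0$ with $\theta(1-\|u_*\|_2^2)=0$. Inequality (3.2) says that the derivative in the direction $\eta$ is nonpositive. The converse follows from concavity. ///

In particular, for nonnegative $\eta\in C_c^\infty(0,\infty)$,
$$0\le\sum_{d_i=1}\frac{\eta(x_i)}{u_*(x_i)}\le\int u_*(L\eta+q\eta).\tag{3.3}$$

The next lemma uses Pólya's theorem in one variable: if a real polynomial is positive on $[0,\infty)$, then its product with $(1+y)^\nu$ has positive coefficients for large $\nu$ (Hardy, Littlewood, and Pólya, 1952, Theorem 56).

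**Lemma 3.3.** *Assume (C). Let $w\ge0$ be smooth on $[0,\infty)$, with $w^{(j)}(t)\to0$ as $t\to\infty$ for every $j\ge0$. If $Lw\ge-\Lambda w1_{[0,c)}$ for some finite $\Lambda,c\ge0$, then $w\equiv0$.*

**Proof:** Let $m$ be the least index with $a_m>0$, and write
$$-\chi(r)=r^{2m}R(r),\qquad R(r)=\sum_{j=0}^kb_jr^j,\qquad k=2s-2m.$$
The polynomial $R$ is even. By (C) it is positive on $[0,\infty)$, so $s$ is odd and $b_k=a_s$.

We first work on $(c,\infty)$. The function $g=R(D)w$ satisfies $g^{(2m)}\le0$, and it tends to zero with all its derivatives. A concave function tending to zero at infinity is nonpositive. Applying this $m$ times gives $g\le0$.

Let $\mathcal W$ be the class of smooth $v\ge0$ on $(c,\infty)$ that tend to zero with all their derivatives and satisfy $R(D)v\le0$. We have shown that $w\in\mathcal W$. For $v\in\mathcal W$, integration gives
$$b_0\int_t^Tv+\sum_{j\ge1}b_j\big[v^{(j-1)}(T)-v^{(j-1)}(t)\big]\le0 .$$
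Since $b_0>0$, letting $T\to\infty$ shows that $Pv(t)=\int_t^\infty v$ is finite and that $R(D)Pv\le0$. Thus $P$ maps $\mathcal W$ into itself.

The polynomial $\tilde R(y)=y^kR(1/y)$ is positive on $[0,\infty)$, with $\tilde R(0)=a_s$. Because $R$ is even,
$$P^i\tilde R(P)w=R(D)P^{k+i}w\le0\qquad(i\ge0).$$
Choose $\nu$ so that $(1+y)^\nu\tilde R(y)$ has positive coefficients. Each $P^iw$ is nonnegative, and so
$$a_sw\le(1+P)^\nu\tilde R(P)w\le0 .$$
Hence $w=0$ on $[c,\infty)$.

Now apply $P^{2s}$ to the inequality $-Lw\le\Lambda w$ on $[0,\infty)$. As $s$ is odd, we obtain on $[0,c]$
$$a_sw\le\Lambda P^{2s}w+\sum_{j<s}a_jP^{2s-2j}w\le C\int_t^cw .$$
Gronwall's inequality gives $w\equiv0$. ///

**Theorem 3.4.** *Under (C), every right-censored sample containing a failure has a unique MPLE.*

**Proof:** Suppose that no MPLE exists. Then $\theta=0$, so $q$ vanishes from $c=\max x_i$ onward. Choose $\eta\ge0$ in $C_c^\infty(0,\infty)$ that is positive at a failure time, and put
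$$w(t)=\int u_*(t+y)\eta(y)\,dy.$$
Then $w(0)>0$, since $u_*$ is positive at every failure. Because $u_*\in L^2$, the function $w$ and all its derivatives tend to zero. Applying (3.3) to the translates of $\eta$, and using the monotonicity of $q$, gives $Lw\ge-qw$. This contradicts Lemma 3.3. Uniqueness follows from Theorem 3.1. ///

## 4. SAMPLES WITHOUT AN MPLE

When (C) fails, we start from a function of norm less than one and perturb it until it satisfies Lemma 3.2 exactly. The difficulty is that each observation has weight one, so that only the locations can be adjusted. We need the following case of the theorem of Seymour and Zaslavsky (1984) on averaging sets, and include a proof.

**Lemma 4.1.** *There are an integer $M\ge2s-1$ and distinct points $z_1,\dots,z_M\in(0,M)$ with $\sum_iz_i^j=M^{j+1}/(j+1)$ for $0\le j\le2s-1$.*

**Proof:** For small $v\in\mathbb R^{2s-1}$, the map $\psi_v(t)=t+t(1-t)\sum_kv_kt^{k-1}$ is an increasing bijection of $[0,1]$. Consider
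$$v\mapsto\Big(\int_0^1\psi_v(t)^j\,dt-\frac1{j+1}\Big)_{j=1}^{2s-1}.$$
This map vanishes at zero. Its Jacobian there is a Gram matrix of $1,t,\dots,t^{2s-2}$ with row $j$ multiplied by $j$, so it is nonsingular. Replace the integrals by $M$-point midpoint sums. The resulting maps converge to this one in $C^1$ near zero, so for large $M$ they have zeros $v_M\to0$. Take $z_i=M\psi_{v_M}((i-\frac12)/M)$. ///

Fix such an $M$. The next lemma replaces a short piece of a continuous distribution of failures by $M$ individual failures, with no effect outside that piece.

**Lemma 4.2.** *Let $s\ge2$, and let $U$ be smooth and positive in a neighborhood of $[0,b]$. For all large $\lambda$ and all $t\in[0,b]$, there are a number $t^+>t$, distinct points $\xi_1,\dots,\xi_M\in(t,t^+)$, and a piecewise smooth $e\in C^{2s-2}(\mathbb R)$ vanishing outside $[t,t^+]$, such that*
$$(L+\lambda)e=\sum_{i=1}^M\frac{\delta_{\xi_i}}{(U+e)(\xi_i)}-1_{[t,t^+]}(L+\lambda)U\quad\text{on }\mathbb R.\tag{4.1}$$
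*Uniformly in $t$,*
$$t^+-t=\frac M{\lambda U(t)^2}+O(\lambda^{-2}),\qquad\max_{0\le j\le s}\|e^{(j)}\|_\infty=O(\lambda^{-1}).$$
*Both $t^+$ and $e$, the latter in the supremum norm, are continuous in $(t,\lambda)$.*

**Proof:** Put $A=U(t)$ and $h=1/(\lambda A^2)$. We seek
$$t^+=t+h\ell,\qquad\xi_i=t+hy_i,\qquad e(t+hy)=h^{2s-1}E(y)/A,$$
where $y_i=\ell-\zeta_i$ and $(\ell,\zeta)$ is near the point $(M,z)$ of Lemma 4.1. On $[0,\ell]$, equation (4.1) multiplied by $hA$ becomes
$$\sum_j(-1)^ja_jh^{2s-2j}E^{(2j)}+\frac{h^{2s-1}}{A^2}E=\sum_i\frac{A\,\delta_{y_i}}{U(t+hy_i)+h^{2s-1}E(y_i)/A}-\Big(hA\,LU+\frac UA\Big)(t+hy).$$
Solve this from left to right with zero initial data. Between the $y_i$ it is a linear differential equation. At $y_i$, only $E^{(2s-1)}$ among the first $2s-1$ derivatives jumps, by an amount determined by $E(y_i)$. The terminal values $E(\ell),\dots,E^{(2s-1)}(\ell)$ are therefore smooth in $(\ell,\zeta,t,h)$, for $h$ in a two-sided neighborhood of zero. If they all vanish, then extension by zero gives (4.1).

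At $h=0$ the equation is $(-1)^sa_sE^{(2s)}=\sum_i\delta_{y_i}-1$, whatever the value of $t$. Hence
$$(-1)^sa_s\,j!\,E^{(2s-1-j)}(\ell)=\sum_i\zeta_i^j-\frac{\ell^{j+1}}{j+1},\qquad0\le j\le2s-1.$$
These expressions vanish at $(M,z)$. Their Jacobian with respect to $(\ell,\zeta_1,\dots,\zeta_{2s-1})$ has first row $(-1,0,\dots,0)$. The complementary minor is the scaled Vandermonde determinant $\det(jz_i^{j-1})\ne0$.

Keep the remaining $\zeta_i$ equal to $z_i$. The implicit function theorem, applied uniformly over the compact interval $[0,b]$, gives a continuous solution $(\ell,\zeta)=(M,z)+O(h)$. Finally, $e^{(j)}=O(h^{2s-1-j})=O(h)$ for $j\le s$, since $s\ge2$. ///

The counterexamples can be made to resemble Type I censored data from any lifetime density.

**Theorem 4.3.** *Suppose that (C) fails. Let $f^0$ be a density on $(0,\infty)$ with distribution function $F^0$, and let $\tau>0$ satisfy $F^0(\tau)<1$. For every sufficiently large $n$ there is a sample of size $n$ with no MPLE, consisting of distinct failure times followed by censored observations at one common time $c_n$. The samples can be chosen so that $c_n\to\tau$,*
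$$\sup_t\Big|\frac1n\sum_id_i1\{x_i\le t\}-F^0(\min(t,\tau))\Big|\to0,\qquad 1-\|u_*\|_2^2\to1-F^0(\tau).$$

**Proof:** Necessarily $s\ge2$. We first choose a tail $T$ on $[\tau-\rho,\infty)$, for a small $\rho\in(0,\tau)$.

If $\chi(r)=0$ for some $r>0$, take $T(t)=e^{-rt}$, so that $LT=0$. Otherwise $\chi>0$ on $(0,\infty)$, and $s$ is even. In that case let $g$ solve $Lg=0$ with $g^{(j)}(0)=0$ for $j<2s-1$ and $g^{(2s-1)}(0)=1$. Choose $\rho$ so that $g>0$ on $(0,4\rho]$. Put $T(t)=g(\tau+2\rho-t)$ for $t\le\tau+2\rho$, and $T=0$ afterward. Since $s$ is even, $LT=a_s\delta_{\tau+2\rho}$.

Given $\varepsilon>0$, let $U$ be a small positive multiple of $T$ on $[\tau-\rho,\infty)$. Extend it to the left so that it is smooth and positive before $\tau+2\rho$, is constant near zero, and satisfies
$$\|U\|_2<1,\qquad\|U^2-f^01_{(0,\tau)}\|_1<\varepsilon.$$
On $(\tau-\rho,\infty)$ we have $LU=\mu$, where $\mu$ is either zero or a positive mass at the point $\tau+2\rho$, at which $U$ then vanishes.

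Let $G(t)=\int_0^tU^2$ and $N=\lfloor nG(\tau)/M\rfloor$, and let $\lambda\in[n-\phi(U)-1,\ n]$. Apply Lemma 4.2 repeatedly, with $b=\tau+\rho$, $t_0=0$ and $t_{i+1}=t_i^+$. Each step increases $G$ by $M/n+O(n^{-2})$. For large $n$, it follows by induction that $N$ steps can be made inside $[0,b]$ and that
$$G(t_i)=iM/n+O(n^{-1}),\qquad i\le N.\tag{4.2}$$
In particular, $c=t_N\to\tau$.

Let $u$ be $U$ plus the $N$ corrections $e$. Their supports have disjoint interiors, so $u\to U$ in $H$ and in the supremum norm, uniformly in $\lambda$. For large $n$, therefore, $u\in K$ and $u>0$ on $[0,c]$. Let $x_1,\dots,x_{NM}$ be all the points $\xi_i$. Summing (4.1) gives
$$Lu+\lambda u1_{[0,c]}=\sum_{i\le NM}\frac{\delta_{x_i}}{u(x_i)}+\mu\quad\text{on }(0,\infty).$$
Also $u^{(j)}(0+)=0$ for $1\le j\le2s-1$. Integration by parts thus produces no boundary terms, and
$$B(u,\eta)+\lambda\int_0^cu\eta=\sum_{i\le NM}\frac{\eta(x_i)}{u(x_i)}+\int\eta\,d\mu\qquad(\eta\in H).\tag{4.3}$$

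Since $\int u\,d\mu=0$, the choice $\eta=u$ gives
$$NM+\lambda S_u(c)=\lambda+\phi(u).$$
The left side is continuous in $\lambda$. The right side exceeds $n$ at $\lambda=n$ and, for large $n$, is less than $n$ at the other endpoint. We may therefore fix $\lambda$ so that $\lambda S_u(c)=n-NM$.

Take failures at $x_1,\dots,x_{NM}$, and censor the other $n-NM$ items at $c$. With $\theta=0$, the function (3.1) is exactly $\lambda1_{[0,c)}$. For $v\in K$ we have $\int(v-u)\,d\mu\ge0$, so (4.3) implies (3.2) for $\eta=v-u$. By Lemma 3.2, $u=u_*$. As $\|u\|_2<1$, there is no MPLE.

By (4.2) and the choice of $U$, the errors in the three asserted limits are less than $2\varepsilon$ for large $n$. Letting $\varepsilon$ decrease sufficiently slowly with $n$ completes the proof. ///

Theorems 3.4 and 4.3 together give the classification.

**Corollary 4.4.** *Problem (2.1) has a solution for every sample containing a failure if and only if (C) holds. In particular:*

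*(i) for $\phi(u)=a\int(u^{(s)})^2$ with $a>0$, this is so if and only if $s$ is odd;*

*(ii) it is not so for any penalty with $s=2$;*

*(iii) for $s=3$ and $a_1,a_2,a_3>0$, it is so if and only if $a_2^2<4a_1a_3$.*

## 5. THE SECOND ESTIMATOR OF GOOD AND GASKINS UNDER CENSORING

The observations in Theorem 4.3 are placed exactly. For $s=2$ no such care is needed. Fix $\alpha\ge0$ and $\beta>0$, and for a weight $\gamma>0$ let
$$\phi(u)=\gamma\Big(4\alpha\int(u')^2+\beta\int(u'')^2\Big),\qquad L=\gamma L_0,\qquad L_0=\beta D^4-4\alpha D^2.\tag{5.1}$$
Throughout this section $u=u_*$, $S=S_u$, and $c$ is the largest censored time.

**Lemma 5.1.** *Let $x_*$ be the last failure time. Suppose that $q(c-)\ge\gamma Q$ with $Q>4\alpha^2/\beta$, and put $\omega=(\frac12\sqrt{Q/\beta}-\alpha/\beta)^{1/2}$. If $c-x_*>2\pi/\omega$, then there is no MPLE.*

**Proof:** With $\sigma^2=\omega^2+2\alpha/\beta$,
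$$L_0+Q=\beta[(D-\sigma)^2+\omega^2][(D+\sigma)^2+\omega^2].$$
Let $g_\pm(t)=e^{\pm\sigma t}\sin(\omega t)1_{[0,\pi/\omega]}(t)$. Then $[(D\mp\sigma)^2+\omega^2]g_\pm$ is a sum of two positive point masses. Let $\eta$ be a translate of the exponential B-spline $g_+*g_-$ with support in $(x_*,c)$. It is a nonnegative element of $H$, and $(L_0+Q)\eta$ is a nonzero positive measure.

If $u$ were positive on $(x_*,c)$, then (3.2) would apply to $-\eta$ and give
$$0\ge B(u,\eta)+\int qu\eta\ge\gamma\int u\,d[(L_0+Q)\eta]>0.$$
Hence $u(z)=0$ for some $z\in(x_*,c)$, and $u'(z)=0$ because $u\ge0$. Thus $u1_{[0,z]}\in K$. This truncation does not decrease $J$, so by uniqueness $u$ vanishes after $z$. Consequently $1-\|u\|_2^2=S(c)>0$. ///

For example, take $\phi(u)=\int(u'')^2$. Since $q(c-)\ge1$ and $2\pi\sqrt2<9$, the sample with one failure at time 1 and one censored observation at time 10 has no MPLE.

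Random samples require a much larger lower bound for $q(c-)$. We begin with a local estimate.

**Lemma 5.2.** *Let $I$ be a bounded open interval and $I'$ a nondegenerate compact subinterval. If $v\in H^2(I)$, $v\ge0$, $\Lambda\ge1$ and $L_0v+\Lambda v\ge0$ on $I$ in the sense of distributions, then*
$$\sup_{I'}v+\int_{I'}|v'|\le C\Lambda^{1/4}\int_Iv.$$
*The constant depends only on $\alpha$, $\beta$ and the pair $(I,I')$ up to translation.*

**Proof:** Let $\|\cdot\|$ be the $L^1$ or total variation norm on $I'$. Test the positive measure $L_0v+\Lambda v$ against a smooth nonnegative cutoff equal to one on $I'$. This gives $\|L_0v\|\le C\Lambda\int_Iv$. We now use the standard interpolation inequality
$$\|v^{(j)}\|\le C\big(r^{4-j}\|v^{(4)}\|+r^{-j}\|v\|\big),\qquad j=1,2,\quad0<r\le1.$$
Since $\beta v^{(4)}=L_0v+4\alpha v''$, the case $j=2$ with a small fixed $r$ gives $\|v^{(4)}\|\le C\Lambda\int_Iv$. The case $j=1$ with $r=\Lambda^{-1/4}$ then bounds $\|v'\|$, and $\sup_{I'}v\le C\|v\|+\|v'\|$. ///

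From now on the lifetimes and censoring times are all independent and exponential, with rates $p$ and $1-p$ respectively, where $0<p<1$. Any two positive rates take this form after a change of time unit. The observed times are standard exponential, and the $d_i$ are Bernoulli$(p)$ variables independent of them.

**Lemma 5.3.** *Fix $0\le\kappa<p$. With probability tending to one, $q(c-)>\gamma\log n$ for all $0<\gamma\le n^\kappa$.*

**Proof:** Let $N_1(t)$ and $N_0(t)$ count the failures and the censored times that exceed $t$. From (3.1) and $\theta(1-\|u\|_2^2)=0$,
$$q(t)S(t)=N_0(t)+\int_t^\infty qu^2.\tag{5.2}$$
Since $S$ is nonincreasing, (3.1) and (5.2) give, for $t<t'<c$,
$$\frac{q(t)}{q(t')}\le1+\frac{N_0(t)-N_0(t')}{q(t')S(t')}\le\frac{N_0(t)}{N_0(t')}.\tag{5.3}$$

Choose $b\in(1-p,1-\kappa)$ and $\varepsilon\in(0,1-b-\kappa)$. Next choose a small $h>0$ and then a large integer $l$ so that
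$$1+\frac{(1-p)(e^h-1)}A<e^{bh},\qquad A=1-p+pe^{-5h}(1-e^{-lh}).\tag{5.4}$$
Put $m(t)=ne^{-t}$, $T=(1-\varepsilon)\log n$ and $T'=T+(l+1)h$. With probability tending to one,
$$|N_1(t)-pm(t)|+|N_0(t)-(1-p)m(t)|\le m(t)^{1/2}\log n,\qquad0\le t\le T'.\tag{5.5}$$
This follows from Bernstein's inequality at the points where $m$ is an integer, and from monotonicity between them. We work on this event, on which $c>T'$ for large $n$. All $o(1)$ terms below are uniform in $t$, in $\gamma$ and in the sample.

Suppose that $q(c-)\le\gamma\log n$ for some $\gamma\le n^\kappa$. Letting $t'\uparrow c$ in (5.3) gives
$$q(t)\le m(t)\gamma\log n,\qquad t\le T'.\tag{5.6}$$

We claim that if $I=(t,t+h)\subset(0,T')$ and $q(t)\ge\gamma\log n$, then
$$\int_Iqu^2\ge(1-o(1))\,pe^{-5h}\int_Im.\tag{5.7}$$
Let $\eta\in C_c^\infty(I)$ be a translate of a fixed function, with $0\le\eta\le1$ and $\int\eta\ge he^{-h}$. Put $V=\int_Iu$ and $\Sigma_j=\sum_{d_i=1}\eta(x_i)u(x_i)^j$. For $g\in C_c^1(I)$, integration by parts and (5.5) give
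$$\Big|\sum_id_ig(x_i)-p\int gm\Big|\le m(t)^{1/2}\log n\int|g'|.$$
Apply this to $g=\eta$ and to $g=\eta u$. In the second case use Lemma 5.2 with $\Lambda=q(t)/\gamma$, as (3.3) permits, and note that $\Lambda\le m(t)\log n$ by (5.6). Since $m(t)\ge n^\varepsilon/C$, we obtain
$$\Sigma_0\ge(1-o(1))\,pm(t)he^{-2h},$$
$$\Sigma_1\le pm(t)V+Cm(t)^{3/4}(\log n)^{5/4}V=(1+o(1))\,pm(t)V.$$
Inequality (3.3) also gives
$$\Sigma_{-1}\le(q(t)+C\gamma)V=(1+o(1))\,q(t)V.$$
By the Cauchy–Schwarz inequality, $\Sigma_0^2\le\Sigma_1\Sigma_{-1}$ and $V^2\le h\int_Iu^2$. Therefore
$$q(t)\int_Iu^2\ge(1-o(1))\,pm(t)he^{-4h}.$$
By (5.3) and (5.5), $q\ge(1-o(1))e^{-h}q(t)$ on $I$. This proves (5.7).

We now show by induction that $q(t)\ge q(0)e^{-bt}$ at all multiples $t$ of $h$ in $[0,T+h]$. Assume this at some $t\le T$, and let $t'=t+h$. Since $q(0)\ge N_0(0)$, relations (5.3) and (5.5) show that
$$q\ge n^{1-b}/C\ge\gamma\log n\quad\text{on }[t,t'+lh].$$
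Thus (5.7) applies to the $l$ intervals following $t'$, and (5.2) gives $q(t')S(t')\ge(A-o(1))m(t')$. Moreover,
$$N_0(t)-N_0(t')=(1+o(1))(1-p)(e^h-1)m(t').$$
For large $n$, (5.3) and (5.4) yield $q(t)/q(t')\le e^{bh}$, which completes the induction.

It follows that $q(T)\ge n^{1-b}/C$. But (5.6) gives $q(T)\le n^{\varepsilon+\kappa}\log n$, a contradiction for large $n$. ///

**Theorem 5.4.** *In the exponential model above, fix $\alpha\ge0$, $\beta>0$ and $0\le\kappa<p$. With probability tending to one, the following holds simultaneously for all $0<\gamma\le n^\kappa$: the MPLE with penalty (5.1) exists if and only if the largest observation is a failure. Hence, for any choice of weight in this range, including one based on the data,*
$$\Pr(\text{no MPLE exists})\to1-p.$$

**Proof:** Fix $h>0$. The gap between the two largest observations is standard exponential, so it exceeds $h$ with probability $e^{-h}$. Suppose that it does, and that the conclusion of Lemma 5.3 holds.

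If the largest observation is censored, apply Lemma 5.1 with $Q=\log n$. For large $n$ we have $2\pi/\omega<h$, so there is no MPLE.

Suppose instead that the largest observation $x$ is a failure and that there is no MPLE. Then $\theta=0$. Almost surely there are no ties, so $1/S(c)=q(c-)>\gamma\log n$. On $I=(x-h,x+h)\subset(c,\infty)$ we have $q=0$. Lemma 5.2 with $\Lambda=1$, and (3.3) with a fixed bump centered at $x$, give
$$u(x)\le C\int_Iu,\qquad\frac1{u(x)}\le C\gamma\int_Iu.$$
Multiplying these inequalities,
$$1\le C\gamma\int_Iu^2\le C\gamma S(c)\le C/\log n,$$
which is impossible for large $n$.

The asserted equivalence therefore has probability at least $e^{-h}-o(1)$, and $h$ is arbitrary. Finally, the largest observation is censored with probability $1-p$. ///

To interpret the range of weights, note that $\gamma D^4+n$ has length scale $(\gamma/n)^{1/4}$. The customary bandwidths $n^{-1/5}$ and $n^{-1/9}$ correspond to $\gamma=n^{1/5}$ and $\gamma=n^{5/9}$. The theorem covers these weights when the censoring probability is below $4/5$ and $4/9$ respectively.

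## 6. CONCLUSION

Condition (C) is the exact limit of the existence theorem for the penalties of Section 2. The theorem extends to a single derivative of any odd order and fails for every penalty whose highest order is even. Uniqueness never fails. The only obstruction is escape of mass, and Theorem 3.1 shows that allowing an atom at infinity always removes it.

Two questions are left open. For $s\ge3$ we have not determined whether the samples without an MPLE can have positive Lebesgue measure. For $s=2$ we make no claim about the limiting probability when the weight is of order $n^p$ or larger.
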